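# Sharp Approximation Rates of DeepONets with a Shared Trunk Net for a Class of Singularly Perturbed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $\varepsilon$-uniform error bounds for DeepONets applied to convection-diffusion problems use a different trunk net for each value of the perturbation parameter $\varepsilon$. We ask how accurate a DeepONet can be when one trunk net with $p$ outputs must serve all $\varepsilon\in(0,1]$. For one-dimensional problems with analytic coefficients and Gaussian inputs, the optimal error is $p^{-1/4}e^{-\pi\sqrt{p/2}}$ up to constant factors, and a shallow tanh trunk with $p$ neurons attains it. For a single source term that produces a layer, the same expression is the exact order of the Kolmogorov width of the solution set, even for $C^1$ coefficients. For Gaussian inputs there is a regularity threshold inside $C^\infty$. If the $i$-th derivatives of the coefficients are bounded by $\exp(Ci^\omega)$, the worst-case error is $\exp(-\Theta(p^\gamma))$ with $\gamma=\min\{1/2,\,2\omega/(5\omega-2)\}$. For finitely smooth coefficients the exponent is $2/5$.

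## 1. Introduction

When convection dominates diffusion, the solution of a transport problem develops a layer at the outflow boundary, with width proportional to the diffusion coefficient $\varepsilon$. Robust numerical methods usually build this width into the discretization, for instance through a Shishkin mesh. We refer to Roos et al. [1] for the general theory.

Deep operator networks (DeepONets), introduced by Lu et al. [2] and analyzed by Lanthaler et al. [3], represent a solution as a combination of $p$ functions. A trunk net produces the functions and a branch net produces the coefficients. Du, Huang and Li [4] applied this model to the problem

$$
\begin{cases}-\varepsilon u''+bu'+qu=f,\quad x\in(0,1),\\ u(0)=u(1)=0,\end{cases}\tag{1.1}
$$

with $f$ drawn from a Gaussian measure. They proved error bounds whose constants do not depend on $\varepsilon$, and in which the truncation to $p$ trunk functions contributes $\exp(-cp^2)$. Their trunk net, however, is constructed anew for each $\varepsilon$.

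The networks in the robust expression rate bounds of Opschoor et al. [5], Rohner et al. [6] and Xenophontos and Raina [7] also depend on $\varepsilon$. So do the optimal spaces in the $n$-width estimates of Kellogg and Stynes [8] and Melenk [9]. In parameter studies one would prefer to keep the trunk fixed and pass $\varepsilon$ to the branch net. Choi and Kumar [10] recently tested such prescribed trunks on (1.1) for $10^{-4}\le\varepsilon\le10^{-2}$.

Some upper bounds for parameter-independent spaces are known. Maday et al. [11] obtained exponential convergence for symmetric coercive problems, with a rate that deteriorates as the parameter range grows. Geometric $hp$ meshes resolve many layer widths at once, as in Banjai et al. [12]. In one dimension this construction leads to bounds $\exp(-c\sqrt p)$ for analytic data, with unspecified $c$. We know of no matching lower bound for (1.1), and of no result on how such rates for random inputs depend on the regularity of the coefficients.

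In this paper we determine the optimal error of a shared trunk. We assume throughout that

$$
0<\varepsilon\le1,\qquad b\in C^1[0,1],\quad b\ge\alpha>0,\qquad q\in C[0,1],\quad q\ge0. \tag{1.2}
$$

The table gives the number of trunk functions needed for error $e^{-L}$. Here $\mathcal S_\omega$ is the class of functions whose $i$-th derivatives are bounded by $\exp(Ci^\omega)$.

| Trunk | Coefficients | Number of trunk functions |
|---|---|---|
| depends on $\varepsilon$ [4] | smooth | $O(L^{1/2})$ |
| shared | analytic | $\frac2{\pi^2}(L^2-L\ln L)+O(L)$ |
| shared | $\mathcal S_\omega$, $1<\omega<2$ | $(\frac2{\pi^2}+o(1))L^2$ |
| shared | $\mathcal S_\omega$, $\omega\ge2$ | $\Theta(L^{5/2-1/\omega})$ in the worst case |
| shared | $C^r$, $1\le r<\infty$ | $\Theta(L^{5/2})$ in the worst case |

Several of our tools are classical. Root-exponential estimates for Blaschke products go back to Newman [13] and Ganelius [14], whose distribution of nodes we use. Such rates occur for widths of Hardy classes [15, 16] and for approximation by exponential sums [17], so the exponential factor is to be expected for pure exponentials. The use of Borsuk's theorem with Blaschke products is due to Fisher and Micchelli [18]. Lemma 2.2 adapts the transformation operators of scattering theory [19], and Lemma 2.4 is a version of the decomposition of Melenk and Schwab [20]. Our contributions are the exact order for (1.1) with variable coefficients, a shallow trunk that attains it, and the regularity threshold.

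Section 2 introduces the setting and the prior estimates. Section 3 establishes the exact order of the approximation error, and Section 4 treats non-analytic coefficients. Section 5 gives examples and Section 6 concludes. Four lemmas are proved in the Appendix (Section 7).

## 2. Preliminaries

### 2.1. DeepONets

Let $\mathscr G_\varepsilon:f\mapsto u$ be the solution operator of (1.1). As in [3, 4], $\mu$ is the centered Gaussian measure whose covariance kernel is the periodization of $\exp(-|x_1-x_2|^2/2l^2)$. Its eigenpairs are

$$
\lambda_k=\sqrt{2\pi}\,l\,e^{-2\pi^2l^2k^2},\qquad \phi_k(x)=e^{2\pi\mathrm ikx},\qquad k\in\mathbb Z .
$$

Real spaces and operators are complexified when necessary. Unmarked norms and distances are those of $L^2(0,1)$. By the Karhunen–Loève expansion, every bounded linear map $\mathcal A:C[0,1]\to L^2(0,1)$ satisfies

$$
\mathbb E_{f\sim\mu}\|\mathcal Af\|^2=\sum_{k\in\mathbb Z}\lambda_k\|\mathcal A\phi_k\|^2. \tag{2.1}
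$$

A family of DeepONets with a *shared trunk* has the form

$$
\mathscr N_\varepsilon(f)=\tau_0+\sum_{j=1}^p\beta_j\big(f(x_1),\dots,f(x_m);\varepsilon\big)\,\tau_j, \tag{2.2}
$$

where $\tau_1,\dots,\tau_p$ do not depend on $\varepsilon$. The branch outputs $\beta_j$ may depend on $\varepsilon$ in any way. The approximation error is

$$
\widehat{\mathscr E}_\varepsilon=\big(\mathbb E_{f\sim\mu}\|\mathscr G_\varepsilon f-\mathscr N_\varepsilon(f)\|^2\big)^{1/2}.
$$

Taking infima over subspaces $V\subset L^2(0,1)$, we define

$$
\mathscr W_p=\inf_{\dim V\le p}\ \sup_{0<\varepsilon\le1}\big(\mathbb E_{f\sim\mu}\operatorname{dist}(\mathscr G_\varepsilon f,V)^2\big)^{1/2},
\qquad
d_p(f)=\inf_{\dim V\le p}\ \sup_{0<\varepsilon\le1}\operatorname{dist}(\mathscr G_\varepsilon f,V).
$$

Project the error of (2.2) onto the orthogonal complement of $\operatorname{span}\{\tau_1,\dots,\tau_p\}$. Since $\mathbb E\,\mathscr G_\varepsilon f=0$, the term $\tau_0$ cannot reduce it. Hence, for networks of any size, depth and activation function,

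$$
\sup_{0<\varepsilon\le1}\widehat{\mathscr E}_\varepsilon\ge\mathscr W_p. \tag{2.3}
$$

The positive constants $C,c$ and those implied by $\lesssim$ and $\asymp$ may depend on $b,q,l$ and on the regularity class. They never depend on $\varepsilon$, $p$ or the target accuracy.

### 2.2. Prior Estimates

In all lemmas and proofs we use the distance $s=1-x$ to the outflow boundary, and keep the names $b,q,f,u$ for the reflected functions. The measure $\mu$ is invariant under this reflection. The equation becomes

$$
\mathcal L_\varepsilon u:=-\varepsilon u''-bu'+qu=f .
$$

We set

$$
\Phi(s)=\int_0^sb(t)\,dt,\qquad Y=\Phi(1),\qquad e_z(s)=e^{-zs}.
$$

The reduced solution $u_0$ solves $-bu_0'+qu_0=f$ with $u_0(1)=0$. We call $\mathfrak a(f)=u_0(0)$ the *layer amplitude*. Note that $\mathfrak a(1)>0$.

**Lemma 2.1.** *Every $v\in C^2[0,1]$ satisfies*

$$
\|v\|_\infty\le\max\{|v(0)|,|v(1)|\}+\alpha^{-1}\|\mathcal L_\varepsilon v\|_\infty .
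$$

*For continuous $f$, the solution $u=\mathscr G_\varepsilon f$ also satisfies $\varepsilon\|u'\|_\infty\lesssim\|f\|_\infty$.*

*Proof.* The first bound is the maximum principle with barrier $(1-s)/\alpha$. For the second we may take $f$ real. Then $u'$ has a zero, and we integrate $(\varepsilon u'+bu)'=(b'+q)u-f$ from that point. ∎

The next lemma shows that, for small $\varepsilon$, the solutions are nearly the images of pure exponentials under one fixed affine map. It is proved in Appendix 7.1.

**Lemma 2.2.** *There are $\kappa_*\ge1$ and a positive $A_1\in C[0,Y]$, depending only on $b,q$, with the following property. For each real $f\in C[0,1]$ there is a real kernel $k_f$ with $|k_f(y,\zeta)|\lesssim\|f\|_\infty$ on $[0,Y]^2$ such that the operators*

$$
(\mathcal T_\eta g)(y)=-\mathfrak a(f)A_1(y)g(y)+\int_0^\eta k_f(y,\zeta)g(\zeta)\,d\zeta,\qquad0<\eta\le Y,
$$

*satisfy, for all $\kappa\ge2\kappa_*$,*

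$$
\big\|(\mathscr G_{1/\kappa}f-u_0)\circ\Phi^{-1}-\mathcal T_\eta e_\kappa\big\|_{L^\infty(0,\eta)}\lesssim\|f\|_\infty e^{-\kappa\eta/2}.
$$

Moderate values of $\varepsilon$ require few dimensions.

**Lemma 2.3.** *Let $\Lambda,L\ge1$ and let $f\in C[0,1]$ be real. There is a space $V$ of dimension at most $C\Lambda L$ such that $\operatorname{dist}(\mathscr G_{1/\kappa}f,V)\le e^{-2L}\|f\|_\infty$ for $1\le\kappa\le\Lambda L$.*

*Proof.* Let $\|f\|_\infty=1$ and write $u=\mathscr G_{1/\kappa}f=P_\kappa+u'(0)H_\kappa$. Here $P_\kappa''=\kappa(qP_\kappa-bP_\kappa'-f)$ with zero Cauchy data at $0$, and $H_\kappa$ solves the homogeneous equation with $H_\kappa(0)=0$, $H_\kappa'(0)=1$.

By Picard iteration, both are entire functions of $\kappa$ with values in $C[0,1]$, bounded by $Ce^{C|\kappa|}$. Truncate their Taylor series in $\kappa$ after $N$ terms. Cauchy's estimate on $|\kappa|=2\Lambda L$ bounds the errors by $Ce^{2C\Lambda L}2^{-N}$ for $\kappa\le\Lambda L$. Since $|u'(0)|\lesssim\Lambda L$, it suffices to take $N=O(\Lambda L)$ and let $V$ be the span of the retained coefficients. ∎

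For analytic data, let $D_\varrho=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\varrho\}$ and let $\|\cdot\|_\varrho$ be the supremum norm on $D_\varrho$. The following lemma is proved in Appendix 7.2.

**Lemma 2.4** (cf. Melenk and Schwab [20]). *Let $b,1/b,q$ be holomorphic near $\overline{D_{2\varrho}}$, where $0<\varrho\le1$. There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and holomorphic $f$ with $\|f\|_{2\varrho}\le1$, there are holomorphic $v,A$ with $\|v\|_\varrho+\|A\|_\varrho\lesssim1$ and*

$$
\big\|\mathscr G_\varepsilon f-v+v(0)Ae^{-\Phi/\varepsilon}\big\|_{L^\infty(0,1)}\lesssim e^{-c/\varepsilon}.
$$

## 3. Approximation Error

### 3.1. Error Estimate

Put

$$
\delta_p=p^{-1/4}e^{-\pi\sqrt{p/2}}.
$$

Our first result needs no regularity beyond (1.2).

**Theorem 3.1.** *For every real $f\in C[0,1]$ and all $p\ge1$,*

$$
d_p(f)\lesssim\|f\|_\infty\,\delta_p .
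$$

*If $\mathfrak a(f)\ne0$, then $d_p(f)\ge c_f\delta_p$ for some $c_f>0$. Moreover $\mathscr W_p\gtrsim\delta_p$, so every family (2.2) satisfies $\sup_\varepsilon\widehat{\mathscr E}_\varepsilon\gtrsim\delta_p$.*

For analytic coefficients, the lower bound is attained with one neuron per trunk function.

**Theorem 3.2.** *Let $b,q$ be analytic on $[0,1]$. For every $p\ge1$ there is a trunk*

$$
\tau_0=0,\qquad\tau_j(x)=1-\tanh\big(B+\tfrac12\gamma_j(1-x)\big),\quad j=1,\dots,p,
$$

*independent of $\varepsilon$, and for every $\varepsilon$ a linear branch net with $m\lesssim p^{1/4}$ equidistant sensors, such that $\sup_\varepsilon\widehat{\mathscr E}_\varepsilon\lesssim\delta_p$. Consequently,*

$$
\mathscr W_p\asymp p^{-1/4}e^{-\pi\sqrt{p/2}}.
$$

**Remark 3.1.** The rates $\gamma_j$ are the integers $0,1,\dots,p-n-1$ and the numbers (3.2) below, with $n=p-O(\sqrt p)$. They depend on $b$ and $q$ only through the choice of $n$. Neither the coefficients nor the correlation length $l$ affect the order of $\mathscr W_p$.

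### 3.2. Proof of Theorem 3.1

We will repeatedly use that $O(\sqrt p)$ additional dimensions change only constants:

$$
\delta_n\asymp\delta_p\qquad\text{if }n,p\ge1\text{ and }|n-p|\lesssim\sqrt p. \tag{3.1}
$$

We need two lemmas on exponentials, proved in Appendices 7.3 and 7.4. In both, distances are taken in $L^2(0,\infty)$ and the constants are absolute.

**Lemma 3.1.** *If $\kappa_0>0$ and $V\subset L^2(0,\infty)$ is a real space of dimension at most $p$, where $p\ge1$, then*

$$
\sup_{\kappa\ge\kappa_0}\operatorname{dist}(e_\kappa,V)\ge c\,\kappa_0^{-1/2}e^{-\pi\sqrt{p/2}}.
$$

For $n\ge1$ set $L=\pi\sqrt{n/2}$ and

$$
\kappa_j=\varsigma L\exp\big(\pi\sqrt{2n}-\pi\sqrt{2j}\big),\qquad j=1,\dots,n, \tag{3.2}
$$

where $\varsigma\in[1,2]$ is chosen so that no $\kappa_j$ is an integer. Let $E_{n,\Lambda}$ be the span of $e_{\kappa_1},\dots,e_{\kappa_n}$ and of the $e_j$ with integers $1\le j\le\Lambda L$.

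**Lemma 3.2.** *There are $\Lambda_0\ge1$ and $c_0,C>0$ such that, for $\Lambda\ge\Lambda_0$, $\kappa\ge\Lambda L$ and integers $0\le k\le4L$,*

$$
\operatorname{dist}(s^ke_\kappa,E_{n,\Lambda})\le C\delta_n\Big(\frac{11L}\kappa\Big)^k\exp\Big(-\frac{c_0\Lambda^2L^2}\kappa\Big).
$$

*Upper bound.* Let $\|f\|_\infty=1$ and fix $\Lambda\ge\max\{\Lambda_0,2\kappa_*,4/Y\}$. The operator $\mathcal T_Y$ has norm $O(1)$ on $L^2(0,Y)$, and composition with $\Phi$ changes $L^2$ norms by bounded factors.

For $\kappa\ge\Lambda L$, Lemma 2.2 and Lemma 3.2 with $k=0$ show that $\mathscr G_{1/\kappa}f$ lies within $C(\delta_n+e^{-2L})\lesssim\delta_n$ of

$$
\operatorname{span}\{u_0\}+(\mathcal T_YE_{n,\Lambda})\circ\Phi .
$$

For $\kappa\le\Lambda L$ we add the space of Lemma 2.3. The total dimension is $n+O(\sqrt n)$, and (3.1) gives the claim for large $p$. Lemma 2.1 covers the remaining $p$.

*Lower bound.* In this paragraph constants may depend on $f$. The integral part of $\mathcal T_\eta$ has norm $O(\eta)$ on $L^2(0,\eta)$. Since $\mathfrak a(f)\ne0$, we can fix $\eta$ so small that $\mathcal T_\eta$ is boundedly invertible.

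Given $V$ with $\dim V\le p$, let $V'$ consist of the functions

$$
\mathcal T_\eta^{-1}\big(v\circ\Phi^{-1}|_{(0,\eta)}\big),\qquad v\in V+\operatorname{span}\{u_0\},
$$

extended by zero to $(0,\infty)$. Then $\dim V'\le p+1$, and Lemma 2.2 gives

$$
\operatorname{dist}_{L^2(0,\infty)}(e_\kappa,V')\le C\operatorname{dist}(\mathscr G_{1/\kappa}f,V)+Ce^{-\kappa\eta/2},\qquad\kappa\ge2\kappa_* .
$$

For large $p$, Lemma 3.1 with $\kappa_0=6\sqrt p/\eta$ yields

$$
c\,\delta_p\le C\sup_\varepsilon\operatorname{dist}(\mathscr G_\varepsilon f,V)+Ce^{-3\sqrt p}.
$$

The last term is $o(\delta_p)$ because $3>\pi/\sqrt2$. Thus $d_p(f)\ge c_f\delta_p$ for large $p$, and by monotonicity for all $p$.

Finally, keeping only the term $k=0$ in (2.1) gives $\mathscr W_p\ge\sqrt{\lambda_0}\,d_p(1)$. Since $\mathfrak a(1)>0$, the last assertion follows from (2.3). ∎

### 3.3. Proof of Theorem 3.2

Fix $\varrho$ as in Lemma 2.4, and let $L=\pi\sqrt{n/2}$. We claim that for a suitable constant $\Lambda'$ the space $V=\operatorname{span}\{1\}+E_{n,\Lambda'}$ satisfies

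$$
\operatorname{dist}(\mathscr G_\varepsilon f,V)\lesssim\delta_n\|f\|_{2\varrho},\qquad0<\varepsilon\le1, \tag{3.3}
$$

for all $f$ holomorphic on $D_{2\varrho}$. Normalize $\|f\|_{2\varrho}=1$ and put $\kappa=b(0)/\varepsilon$. We first choose a large constant $\Lambda\ge\Lambda_0$, and afterwards $\Lambda'\ge\Lambda$.

*Step 1: the layer.* Let $\kappa\ge\Lambda L$. For large $\Lambda$, Lemma 2.4 applies with remainder $O(e^{-2L})$. Write

$$
w:=Ae^{-\Phi/\varepsilon}=h\,e_\kappa,\qquad h(z)=A(z)\exp\big(-(\Phi(z)-b(0)z)/\varepsilon\big).
$$

Then $|h(z)|\le C\exp(C\kappa|z|^2)$ for $|z|\le\varrho/2$. Set $\rho=22L/\kappa$, which is at most $\varrho/2$ if $\Lambda\ge44/\varrho$. On $|z|\le\rho$ we have

$$
|h|\le H:=C\exp(C_1L^2/\kappa),
$$

with $C_1$ independent of $\Lambda$. We require $\Lambda\ge C_1$ and $c_0\Lambda^2\ge C_1$. In particular $H\lesssim e^L$.

Let $h_N$ be the Taylor polynomial of $h$ at $0$ of degree $N=\lfloor4L\rfloor$. Its $k$-th coefficient has modulus at most $H\rho^{-k}$, so Lemma 3.2 gives

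$$
\operatorname{dist}(h_Ne_\kappa,E_{n,\Lambda})\lesssim\delta_nHe^{-c_0\Lambda^2L^2/\kappa}\sum_{k=0}^N2^{-k}\lesssim\delta_n .
$$

It remains to bound $w-h_Ne_\kappa$. For $s\le\rho/2$,

$$
|h-h_N|\le H2^{-N}\lesssim e^{-3L/2}.
$$

For $\rho/2\le s\le1$, the functions $e^{-\Phi/\varepsilon}$ and $s^Ne^{-\kappa s}$ are decreasing, the latter because $\kappa\rho/2=11L\ge N$. Hence

$$
|w(s)|\lesssim e^{-\Phi(\rho/2)/\varepsilon}\lesssim He^{-11L},\qquad|h_N(s)|e^{-\kappa s}\le2H(2s/\rho)^Ne^{-\kappa s}\le2He^{-11L}.
$$

All these errors are $O(\delta_n)$, so $\operatorname{dist}(w,E_{n,\Lambda})\lesssim\delta_n$.

*Step 2: the smooth parts.* If $g$ is holomorphic on $D_\varrho$, then $g(-\ln t)$ is holomorphic in a fixed ellipse with foci $e^{-1}$ and $1$. Bernstein's theorem on polynomial approximation, in the variable $t=e^{-s}$, gives

$$
\operatorname{dist}(g,V)\lesssim e^{-c\Lambda'L}\|g\|_\varrho .
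$$

For $\kappa\ge\Lambda L$ we apply this to the function $v$ of Lemma 2.4. For $\kappa<\Lambda L$ we apply it to $u=\mathscr G_\varepsilon f$ itself. Indeed, $u$ extends holomorphically to $D_\varrho$ as the solution of a linear differential equation. Lemma 2.1 and Gronwall's inequality along segments give $\|u\|_\varrho\lesssim e^{C/\varepsilon}\le e^{C'\Lambda L}$. Taking $\Lambda'$ large proves (3.3).

*Step 3: the network.* By Lemma 2.1 we may assume that $p$ is large. Take the largest $n$ with $n+\Lambda'L+1\le p$, and choose the distinct rates $\gamma_j$ as in Remark 3.1. The functions $e_{\gamma_j}$ are linearly independent, and their span contains $V$.

We emulate them by tanh neurons as in [5]:

$$
\tfrac12e^{2B}\big(1-\tanh(B+\tfrac12\gamma_js)\big)=\frac{e^{-\gamma_js}}{1+e^{-2B}e^{-\gamma_js}}\longrightarrow e_{\gamma_j}(s)
$$

uniformly as $B\to\infty$. The orthogonal projections onto the spans therefore converge in operator norm. Fix $B$ so that the projection $\Pi$ onto $\operatorname{span}\{\tau_j\}$ is within $\delta_p$ of its limit. Since $\|\phi_k\|_{2\varrho}\le e^{4\pi|k|}$, we obtain from (2.1), (3.1), (3.3) and Lemma 2.1 that

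$$
\mathbb E\|(I-\Pi)\mathscr G_\varepsilon f\|^2\lesssim\delta_p^2\sum_k\lambda_ke^{8\pi|k|}\lesssim\delta_p^2 .
$$

Let $\mathcal I$ be trigonometric interpolation at $m=2M+1$ equidistant sensors, and put $\mathscr N_\varepsilon=\Pi\mathscr G_\varepsilon\mathcal I$. This has the form (2.2) with a linear branch net. The map $\mathcal I$ fixes $\phi_k$ for $|k|\le M$ and sends every other $\phi_k$ to one of these. Therefore

$$
\widehat{\mathscr E}_\varepsilon\lesssim\delta_p+\Big(\sum_{|k|>M}\lambda_k\Big)^{1/2}\lesssim\delta_p+e^{-\pi^2l^2M^2}.
$$

The choice $M=\lceil p^{1/4}/l\rceil$ completes the proof. ∎

## 4. Influence of the Coefficient Regularity

By Theorem 3.1, smoothness of the coefficients plays no role in the order of $d_p(f)$ when a layer is present. A shared trunk, however, must serve all relevant Fourier modes of the input at once. For analytic coefficients they can share a single space. We now determine when this fails.

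### 4.1. Main Results

For $1<\omega<\infty$, let $\mathcal S_\omega$ be the class of $g\in C^\infty[0,1]$ such that $\|g^{(i)}\|_\infty\le\exp(Ci^\omega)$ for some $C$ and all $i\ge1$. Each $\mathcal S_\omega$ contains all Gevrey classes.

**Theorem 4.1.** *(a) Under (1.2), $\mathscr W_p\lesssim\exp(-cp^{2/5})$.*

*(b) If $b,q\in\mathcal S_\omega$ and $L\ge2$, then*

$$
\mathscr W_p\lesssim e^{-L}\qquad\text{whenever}\qquad p\ge\frac2{\pi^2}L^2+CL^{5/2-1/\omega}.
$$

*In particular, $\ln(1/\mathscr W_p)\sim\pi\sqrt{p/2}$ for $\omega<2$, and $\mathscr W_p\lesssim\exp(-cp^{2\omega/(5\omega-2)})$ for $\omega\ge2$.*

None of these exponents can be improved.

**Theorem 4.2.** *Let $q=0$.*

*(a) For every integer $r\ge1$ there is $b\in C^r[0,1]$, $b\ge7/8$, such that $\mathscr W_p\ge\exp(-Cp^{2/5})$ for all $p\ge1$.*

*(b) For every $\omega\ge2$ there is $b\in\mathcal S_\omega$, $b\ge7/8$, such that $\mathscr W_p\ge\exp(-Cp^{2\omega/(5\omega-2)})$ for all $p\ge1$.*

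**Remark 4.1.** By (2.3), Theorem 4.2 applies to every DeepONet with a shared trunk. Conversely, the bounds of Theorem 4.1 are attained by DeepONets. One approximates a basis of the space in $L^2$ by a sufficiently large trunk net and repeats Step 3 of Section 3.3.

### 4.2. Proof Overview

At accuracy $e^{-L}$, about $\sqrt L$ input modes are relevant. For each of them, a dyadic range of $\varepsilon$ costs at most $O(L)$ dimensions. The upper bound limits the number of ranges on which the modes must be treated separately. The lower bound constructs a coefficient that oscillates on that many scales and forces the full cost on each.

#### 4.2.1. Proof of Theorem 4.1

Let $K=\lceil\sqrt L/(\pi l)\rceil$. By (2.1) and Lemma 2.1, the modes $|k|>K$ contribute $O(e^{-L})$ to the error. Let $\mathcal F$ consist of the $2K+1$ functions $1$, $\cos2\pi ks$, $\sin2\pi ks$ with $1\le k\le K$. It suffices to find a space $V$ with

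$$
\operatorname{dist}(\mathscr G_\varepsilon f,V)\lesssim e^{2\pi k}e^{-L} \tag{4.1}
$$

for all $\varepsilon$ and all $f\in\mathcal F$, where $k$ is the frequency of $f$.

For (a), Theorem 3.1 provides a space of dimension $O(L^2)$ for each $f\in\mathcal F$. Their sum has dimension $O(L^{5/2})$.

For (b), set $\varepsilon_1=\exp(-C_2L^{1-1/\omega})$ with a large constant $C_2$.

*The range $\varepsilon\ge\varepsilon_1$.* Choose $\lceil L\rceil$ distinct rates in each dyadic interval $[2^j,2^{j+1}]$, $j\ge0$, that meets $[1,1/\varepsilon_1]$. In the distance formula (7.5), each rate in the same interval as $\kappa$ contributes a factor at most $1/3$. So the corresponding exponentials approximate every $e_\kappa$, $1\le\kappa\le1/\varepsilon_1$, within $e^{-L}$.

Use their span in place of $E_{n,\Lambda}$ in the upper bound of Section 3.2. This gives (4.1) in the present range, with $O(L^{2-1/\omega})$ dimensions for each $f\in\mathcal F$.

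*The range $\varepsilon<\varepsilon_1$.* Put $N=\lceil L^{1/\omega}\rceil$ and $R=\exp(C_3N^{\omega-1})$. Consider the submultiplicative norms

$$
[g]_n=\sum_{i=0}^n\frac{\|g^{(i)}\|_\infty}{i!\,R^i},\qquad0\le n\le N+1 .
$$

For large $C_3$, the terms with $i\ge1$ sum to at most $\alpha/2$ for $g=b$ and for $g=q$. Expanding the Taylor jet of $1/b$ in a geometric series then gives $[1/b]_n\le2/\alpha$.

Suppose $-bv'+qv=g$ and $v(1)=0$. Then $\|v\|_\infty\lesssim\|g\|_\infty$, and for $1\le n\le N$,

$$
[v]_{n+1}\le\|v\|_\infty+R^{-1}[v']_n\le C\|g\|_\infty+CR^{-1}\big([v]_n+[g]_n\big).
$$

For large $C_3$ this implies $[v]_{n+1}\lesssim[g]_n$, and hence

$$
[v'']_{n-1}\le(n+1)^2R^2[v]_{n+1}\le C_4N^2R^2[g]_n. \tag{4.2}
$$

Given $f\in\mathcal F$, define functions $v_j$, independent of $\varepsilon$, by

$$
-bv_0'+qv_0=f,\qquad-bv_j'+qv_j=v_{j-1}''\quad(j\ge1),\qquad v_j(1)=0\quad(j\ge0).
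$$

The sum $v=\sum_{j<N}\varepsilon^jv_j$ satisfies $\mathcal L_\varepsilon v=f-\varepsilon^Nv_{N-1}''$. Choose $C_2$ so that $\varepsilon_1C_4N^2R^2\le\exp(-L^{1-1/\omega})$. Since $[f]_N\le e^{2\pi k}$, iterating (4.2) gives

$$
\varepsilon^N\|v_{N-1}''\|_\infty\le e^{2\pi k}e^{-L},\qquad|v(0)|\lesssim e^{2\pi k}.
$$

Next let

$$
w_\varepsilon=(1-s)-\mathscr G_\varepsilon\big(b+(1-s)q\big).
$$

It satisfies $\mathcal L_\varepsilon w_\varepsilon=0$, $w_\varepsilon(0)=1$ and $w_\varepsilon(1)=0$. By Lemma 2.1,

$$
\|\mathscr G_\varepsilon f-v+v(0)w_\varepsilon\|_\infty\lesssim e^{2\pi k}e^{-L}.
$$

The family $\{w_\varepsilon\}$ is common to all $f$. By Theorem 3.1 it lies within $O(e^{-L})$ of a space of dimension $1+\lceil2L^2/\pi^2\rceil$.

Adding the functions $v_j$ and the spaces from the first range, we obtain (4.1) with

$$
\dim V\le\frac2{\pi^2}L^2+2+(2K+1)\big(N+CL^{2-1/\omega}\big)=\frac2{\pi^2}L^2+O(L^{5/2-1/\omega}).
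$$

The final assertions follow by solving for $L$ and, when $\omega<2$, using the lower bound of Theorem 3.1. ∎

#### 4.2.2. Proof of Theorem 4.2

Set $a=1$ in case (a) and $a=\omega/(\omega-1)\in(1,2]$ in case (b).

*Step 1: the coefficient.* Fix a Gevrey cutoff $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, $\chi=1$ on $[1/3,2/3]$ and $\|\chi^{(i)}\|_\infty\le C^{i+1}(i!)^2$. Let $\chi_j$ be its affine copy on $[1/(j+1),1/j]$, and let $I_j$ be the middle third of that interval. With $N_j=\lceil j^a\rceil$ and $\eta_j=\exp(-M_0j^a)$, define

$$
b(s)=1+\sum_{j\ge1}\chi_j(s)H_j'(s),\qquad H_j(s)=\eta_j\sum_{n=N_j}^{2N_j-1}\frac{\sin(2\pi n2^js)}{2\pi n2^j}.
$$

Take $M_0\ge2$ so large that $N_j^2\eta_j\le1/8$ for all $j$. Then $7/8\le b\le9/8$.

For $i\ge1$, the $i$-th derivative of the $j$-th summand is bounded by

$$
\exp(-M_0j^a+Cij+2i\ln i),
$$

with $C$ independent of $M_0$. If $a=1$, we also take $M_0>Cr$ and obtain $b\in C^r$. If $a>1$, Young's inequality $Cij\le j^a+C'i^\omega$ gives $b\in\mathcal S_\omega$.

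Let $T$ be a large integer, $L=T^a$ and $K=\lfloor\sqrt L\rfloor\le T$. We use the indices and frequencies

$$
\iota=(k,j,n),\quad0\le k\le K,\quad T\le j<2T,\quad N_j\le n<2N_j,\qquad\nu_\iota=2\pi(k+n2^j).
$$

The number $D$ of indices satisfies

$$
L^{3/2+1/a}\le D\lesssim L^{3/2+1/a}.
$$

We will show that the $D$ solutions $u_\iota=\mathscr G_{1/\nu_\iota}\phi_k$ cannot all be close to a space of smaller dimension.

*Step 2: the solutions on $I_j$.* For $u=\mathscr G_{1/\kappa}\phi_k$, put $y=\Phi(s)$ and $Q(y)=u'(s)$. The equation becomes

$$
Q'+\kappa Q=-\kappa\,\phi_k(s)/b(s).
$$

On $I_j$ we have $\Phi(s)=s+c_j+H_j(s)$ for a constant $c_j$. This formula defines an increasing bijection of $\mathbb R$ that commutes with translation by $2^{-j}$. Hence on $\Phi(I_j)$,

$$
\phi_k(s)/b(s)=e^{2\pi\mathrm iky}P_{k,j}(y),
$$

where $P_{k,j}$ is $2^{-j}$-periodic and bounded by $8/7$. Changing variables back to $s$, its Fourier coefficient at $e^{2\pi\mathrm in2^jy}$ is

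$$
\widehat P_\iota=e^{-\mathrm i\nu_\iota c_j}\,2^j\int_0^{2^{-j}}e^{-2\pi\mathrm in2^js}e^{-\mathrm i\nu_\iota H_j(s)}\,ds .
$$

Expand the last exponential, using $|\nu_\iota H_j|\le2N_j\eta_j$. The constant term contributes zero. The linear term contributes at least $\eta_j/2$ in modulus, and the remainder at most $2N_j^2\eta_j^2\le\eta_j/4$. Thus

$$
|\widehat P_\iota|\ge\eta_j/4\ge e^{-CL}. \tag{4.3}
$$

Let $y_j$ be the left endpoint of $\Phi(I_j)$. Lemma 2.1 gives $|Q(y_j)|\lesssim\kappa$, so on $\Phi(I_j)$,

$$
Q(y)=-\kappa\int_0^\infty e^{-\kappa t}e^{2\pi\mathrm ik(y-t)}P_{k,j}(y-t)\,dt+O\big(\kappa e^{-\kappa(y-y_j)}\big). \tag{4.4}
$$

The main term is $e^{2\pi\mathrm iky}$ times a $2^{-j}$-periodic function, whose coefficient at $e^{2\pi\mathrm in2^jy}$ is $-\kappa\widehat P_\iota/(\kappa+\mathrm i\nu_\iota)$.

*Step 3: functionals that extract these coefficients.* Let $\Delta$ be the power of $2$ in $[T^{-4},2T^{-4})$. For large $T$ it is a multiple of $2^{-j}$ for all $j\ge T$.

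Let $\sum_{t=0}^K\sigma_{k,t}z^t$ be the Lagrange polynomial that equals $\delta_{kk'}$ at $z=e^{2\pi\mathrm ik'\Delta}$, $0\le k'\le K$. These nodes are at least $4\Delta$ apart, so

$$
\sum_t|\sigma_{k,t}|\le(2\Delta)^{-K}\le e^{CL}.
$$

Let $\psi_j$ be the hat function with integral $1$ and half-width $2^{-j}$, centered at the midpoint of $\Phi(I_j)$. Integration against $\psi_j$ returns the mean of any $2^{-j}$-periodic function. For $u\in C^1[0,1]$ and $Q=u'\circ\Phi^{-1}$, define

$$
\ell_\iota(u)=\sum_{t=0}^K\sigma_{k,t}\int\psi_j(y)e^{-\mathrm i\nu_\iota y}Q(y+t\Delta)\,dy .
$$

We have $|\Phi(I_j)|\gtrsim T^{-2}$ and $K\Delta+2^{-j}\lesssim T^{-3}$. So for large $T$, only values of $Q$ in the middle half of $\Phi(I_j)$ occur. Returning to the variable $s$ and integrating by parts once gives

$$
|\ell_\iota(u)|\le e^{CL}\|u\|. \tag{4.5}
$$

For the source $\phi_{k'}$, translation by $\Delta$ multiplies the main term of (4.4) by $e^{2\pi\mathrm ik'\Delta}$. Consequently, for $\iota'=(k',j',n')$,

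$$
\ell_\iota(u_{\iota'})=-\delta_{kk'}\frac{\widehat P_\iota\,\nu_{\iota'}}{\nu_{\iota'}+\mathrm i\nu_\iota}+O\big(\exp(CL-c\,2^T/T^2)\big). \tag{4.6}
$$

*Step 4: inverting the matrix.* Fix $k$ and order its frequencies as $\nu_1<\nu_2<\cdots$. Consecutive ratios are at least $1+1/(2N_{2T})$, so $\ln(\nu_{t+1}/\nu_t)\ge h$ for some $h\gtrsim1/L$.

The classical formula for the inverse of the Cauchy matrix $\mathbf C=\big(1/(\nu_{t'}+\mathrm i\nu_t)\big)_{t,t'}$ gives

$$
|(\mathbf C^{-1})_{t't}|=\frac{2\nu_t\nu_{t'}}{|\nu_{t'}+\mathrm i\nu_t|}\,\Gamma_t\Gamma_{t'},\qquad\Gamma_t=\prod_{t''\ne t}\frac{(\nu_t^2+\nu_{t''}^2)^{1/2}}{|\nu_t-\nu_{t''}|}.
$$

Each factor is at most $\coth\big(\frac12|\ln(\nu_t/\nu_{t''})|\big)$. Therefore

$$
\ln\Gamma_t\le2\sum_{i\ge1}\ln\coth\frac{ih}2\le\frac2h\int_0^\infty\ln\coth\frac x2\,dx\lesssim L .
$$

Together with (4.3), this shows that the main term of (4.6) is a block diagonal matrix with least singular value at least $e^{-CL}$. The error term is smaller than every power of $e^{-L}$. So for large $T$ the full matrix $(\ell_\iota(u_{\iota'}))$ also has least singular value at least $e^{-CL}$.

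*Step 5: conclusion.* Let $\dim V<D$, and let $\Pi$ be the orthogonal projection onto $V$. There is a unit vector $(\xi_\iota)\in\mathbb C^D$ with $\sum\xi_\iota\Pi u_\iota=0$. By Step 4 and (4.5),

$$
e^{-CL}\le\Big\|\sum_\iota\xi_\iota u_\iota\Big\|\le\sqrt D\,\max_\iota\operatorname{dist}(u_\iota,V).
$$

Since $\lambda_k\ge e^{-CL}$ for $k\le K$, (2.1) gives $\mathscr W_p\ge e^{-CL}$ whenever $p<L^{3/2+1/a}$.

For a given $p$, take the least sufficiently large $T$ with this property. Then $L\lesssim p^{2a/(3a+2)}$. The exponent equals $2/5$ in case (a) and $2\omega/(5\omega-2)$ in case (b). ∎

## 5. Examples

The following examples are consequences of the theorems and involve no computation.

**Example 5.1.** The one-dimensional test problems of [4] are $-\varepsilon u''+u'=f$ and $-\varepsilon u''+(x+1)u'+u=f$. The one in [10] is $-\varepsilon u''+u'+u=f$. All three have analytic coefficients. With inputs drawn from $\mu$, Theorem 3.2 shows that each needs

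$$
\frac2{\pi^2}(L^2-L\ln L)+O(L)
$$

shared trunk functions for error $e^{-L}$. Taking the largest of the three constants $\Lambda'$ in Section 3.3 gives one trunk that is order-optimal for all three.

**Example 5.2.** A polynomial trunk, such as the Chebyshev baseline of [10], converges at best algebraically. For $b=1$, $q=0$ and $f=1$,

$$
\mathscr G_{1/\kappa}1=1-s-\frac{e_\kappa-e^{-\kappa}}{1-e^{-\kappa}} .
$$

Let $V$ be the polynomials of degree less than $p$, where $p\ge2$. The Legendre expansion gives $\|v\|_\infty\le p\|v\|$ on $V$, so the projection of $e_\kappa$ onto $V$ has norm at most $p/\kappa$. Also $\|e_\kappa\|^2\ge2/(5\kappa)$ for $\kappa\ge1$. Taking $\kappa=5p^2$ gives $\operatorname{dist}(\mathscr G_{1/\kappa}1,V)\ge1/(5p)$, and hence

$$
\sup_\varepsilon\widehat{\mathscr E}_\varepsilon\ge\frac{\sqrt{\lambda_0}}{5p}.
$$

## 6. Conclusion and Future Directions

One trunk net can serve all values of the perturbation parameter. For analytic coefficients the optimal error has exact order $p^{-1/4}e^{-\pi\sqrt{p/2}}$, and no trunk architecture improves on $p$ tanh neurons by more than a constant factor. The leading exponent persists in $\mathcal S_\omega$ for $\omega<2$. For $\omega>2$, the interaction between the input modes and the fine scales of the coefficient can dominate the cost of the boundary layer, and the worst-case power of $p$ in the exponent decreases towards $2/5$.

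These results concern approximation in $L^2$. We have not bounded the branch weights, the size of a branch net that takes $\varepsilon$ as an input, or the training and generalization errors. In two dimensions the layer amplitude varies along the boundary, and we do not know the optimal rate for the two-dimensional example of [4].

## 7. Appendix

### 7.1. Proof of Lemma 2.2

Write $u(s)=U(y)$ with $y=\Phi(s)$. Regard $\beta=b'/b^2$, $\gamma=q/b^2$ and $F=f/b^2$ as continuous functions of $y$. The equation $\mathcal L_{1/\kappa}u=f$ reads

$$
U''=-(\kappa+\beta)U'+\kappa\gamma U-\kappa F .
$$

Put

$$
A_1=\exp\Big(-\int_0^y(\beta+\gamma)\Big),\qquad A_2=\exp\Big(\int_0^y\gamma\Big).
$$

The substitution $U=A_1z_1+A_2z_2$, $U'=-\kappa A_1z_1$ gives the equivalent system

$$
z_1'=-\kappa z_1+g_1z_2+F/A_1,\qquad z_2'=g_2z_1-F/A_2, \tag{7.1}
$$

where $g_1=-\gamma A_2/A_1$ and $g_2=(\beta+\gamma)A_1/A_2$ do not depend on $\kappa$.

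Let $z_0(y)=\int_y^YF/A_2$. Then $u_0\circ\Phi^{-1}=A_2z_0$ and $\mathfrak a:=\mathfrak a(f)=z_0(0)$. With $g_3=g_1z_0+F/A_1$ and $\vartheta=A_1(Y)/A_2(Y)$, consider the equations

$$
\begin{aligned}
\psi(y)&=\int_0^ye^{-\kappa t}(g_3+g_1\xi)(y-t)\,dt,\\
\xi(y)&=-\vartheta\psi(Y)-\int_y^Yg_2\psi\,dt+(\mathfrak a+\xi(0))\int_y^Yg_2(t)e^{-\kappa t}\,dt .
\end{aligned}\tag{7.2}
$$

Any bounded solution of (7.2) is $C^1$, and differentiation shows that

$$
z_1=-(\mathfrak a+\xi(0))e_\kappa+\psi,\qquad z_2=z_0+\xi
$$

solve (7.1). The corresponding $U$ satisfies

$$
U(0)=0,\qquad U(Y)=-A_1(Y)(\mathfrak a+\xi(0))e^{-\kappa Y}. \tag{7.3}
$$

We solve (7.2) for all large $\kappa$ at once, in the form

$$
\psi(y)=\int_0^\infty k_\psi(y,\zeta)e^{-\kappa\zeta}d\zeta,\qquad\xi(y)=\int_0^\infty k_\xi(y,\zeta)e^{-\kappa\zeta}d\zeta .
$$

The kernels are sought in the Banach space of Borel functions on $[0,Y]\times[0,\infty)$ with norm $\sup e^{-\kappa_*\zeta}|k(y,\zeta)|$, extended by zero to $\zeta<0$. It suffices that

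$$
\begin{aligned}
k_\psi(y,\zeta)&=g_3(y-\zeta)\mathbf 1_{\{\zeta\le y\}}+\int_0^yg_1(y-t)k_\xi(y-t,\zeta-t)\,dt,\\
k_\xi(y,\zeta)&=-\vartheta k_\psi(Y,\zeta)-\int_y^Yg_2(t)k_\psi(t,\zeta)\,dt\\
&\quad+\mathfrak a\,g_2(\zeta)\mathbf 1_{\{y\le\zeta\le Y\}}+\int_y^Yg_2(t)k_\xi(0,\zeta-t)\,dt .
\end{aligned}
$$

Substitute the first equation into the second. Every occurrence of $k_\xi$ on the right is then shifted by $t$ in $\zeta$ and integrated in $t$. Such a shift multiplies the norm by at most $e^{-\kappa_*t}$, so the linear part has norm at most $C/\kappa_*$. For large $\kappa_*$ the contraction principle gives real kernels of norm $O(\|f\|_\infty)$.

For $\kappa\ge2\kappa_*$ we conclude that

$$
U(y)=A_2(y)z_0(y)-\mathfrak aA_1(y)e^{-\kappa y}+\int_0^\infty k_f(y,\zeta)e^{-\kappa\zeta}d\zeta,
$$

where

$$
k_f(y,\zeta)=A_1(y)\big(k_\psi(y,\zeta)-k_\xi(0,\zeta-y)\big)+A_2(y)k_\xi(y,\zeta),\qquad|k_f|\lesssim\|f\|_\infty e^{\kappa_*\zeta}.
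$$

The part of the integral over $\zeta>\eta$ is $O(\|f\|_\infty e^{-\kappa\eta/2})$. By (7.3) and Lemma 2.1, $U\circ\Phi$ differs from $\mathscr G_{1/\kappa}f$ by $O(\|f\|_\infty e^{-\kappa Y})$. ∎

### 7.2. Proof of Lemma 2.4

Direct calculation gives

$$
\mathcal L_\varepsilon(Ae^{-\Phi/\varepsilon})=\big(-\varepsilon A''+bA'+(b'+q)A\big)e^{-\Phi/\varepsilon}.
$$

We therefore construct both $v$ and $A$ as approximate solutions of

$$
-\varepsilon g''+\tilde bg'+\tilde qg=\tilde f,\qquad g(s_0)=g_* .
$$

The data $(\tilde b,\tilde q,\tilde f,s_0,g_*)$ are $(-b,q,f,1,0)$ for $v$ and $(b,b'+q,0,0,1)$ for $A$.

Let $g_0$ solve this problem with $\varepsilon=0$, so that $\|g_0\|_{2\varrho}\lesssim1$. Define

$$
g_j(z)=\int_{s_0}^z\frac1{\tilde b(t)}\exp\Big(-\int_t^z\frac{\tilde q}{\tilde b}\Big)g_{j-1}''(t)\,dt .
$$

The domains $D_{\varrho'}$ are convex. One integration by parts and Cauchy's estimate give

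$$
\|g_j\|_{\varrho'}\le C_5\|g_{j-1}'\|_{\varrho'}\le C_5h^{-1}\|g_{j-1}\|_{\varrho'+h},\qquad\varrho'+h\le2\varrho .
$$

Take $N=\lfloor\varrho/(eC_5\varepsilon)\rfloor$, which is positive for small $\varepsilon$, and $h=\varrho/N$. Then $\varepsilon^j\|g_j\|_\varrho\lesssim e^{-j}$ for $j\le N$.

Thus $g=\sum_{j\le N}\varepsilon^jg_j$ is uniformly bounded on $D_\varrho$ and satisfies $g(s_0)=g_*$. Its residual $-\varepsilon^{N+1}g_N''$ is $O(e^{-c/\varepsilon})$ on $[0,1]$.

The function $v-v(0)Ae^{-\Phi/\varepsilon}$ therefore has residual $O(e^{-c/\varepsilon})$. It vanishes at $0$ and is $O(e^{-\alpha/\varepsilon})$ at $1$. Lemma 2.1 finishes the proof. ∎

### 7.3. Proof of Lemma 3.1

For $|\theta|<\pi/2$ define

$$
G_\theta(t)=-\ln\Big|\frac{e^{t+\mathrm i\theta}-1}{e^{t+\mathrm i\theta}+1}\Big|=\frac12\ln\frac{\cosh t+\cos\theta}{\cosh t-\cos\theta}=2\sum_{j\ge1\ \mathrm{odd}}\frac{e^{-j|t|}\cos j\theta}j .
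$$

This function is positive, even in $t$ and decreasing in $|\theta|$. Termwise integration gives

$$
\int_{\mathbb R}G_\theta(t)\,dt=\pi\Big(\frac\pi2-|\theta|\Big). \tag{7.4}
$$

By scaling we may assume $\kappa_0=1$. Put $d=\lceil\sqrt p\rceil$, $n=p+d$ and $T=\pi\sqrt{2n}$. The function

$$
g(s)=(Ts)^{-1/2}\mathbf 1_{[e^{-T},1]}(s)
$$

has norm $1$. For $1\le\kappa\le e^T$ its Laplace transform satisfies

$$
\hat g(\kappa)=(T\kappa)^{-1/2}\int_{\kappa e^{-T}}^\kappa t^{-1/2}e^{-t}dt\ge c(T\kappa)^{-1/2},
$$

because the interval of integration contains $[1/2,1]$ or $[1,2]$.

We now follow the idea of [18]. Let $P\ne0$ be a real polynomial of degree at most $n$. Let $P^*$ be the unique real polynomial that has no zeros in $\operatorname{Re}z>0$, satisfies $|P^*|=|P|$ on the imaginary axis, and has $P^*(1)>0$. Then $B_P=P/P^*$ is a real Blaschke product of degree at most $n$ for the right half-plane. By the Paley–Wiener theorem, $B_P\hat g$ is the Laplace transform of a real unit vector $g_P\in L^2(0,\infty)$.

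The map $P\mapsto g_P$ is odd. It is also continuous. Indeed, if $P_i\to P\ne0$, the polynomials $P_i^*$ are bounded, and each limit point equals $P^*$ by Hurwitz's theorem and uniqueness. Dominated convergence on the imaginary axis then gives $g_{P_i}\to g_P$.

By the Borsuk–Ulam theorem, some $g_P$ is orthogonal to any prescribed real space of dimension at most $n$. Applying this $d$ times yields orthonormal $g_1,\dots,g_d\perp V$ with $\hat g_i=B_i\hat g$, where each $B_i$ is a Blaschke product of degree at most $n$. Bessel's inequality gives

$$
\operatorname{dist}(e_\kappa,V)^2\ge\sum_{i=1}^d|\hat g_i(\kappa)|^2\ge\frac c{T\kappa}\sum_{i=1}^d|B_i(\kappa)|^2,\qquad1\le\kappa\le e^T .
$$

A zero $e^{t_0+\mathrm i\theta}$ of $B_i$ contributes $G_\theta(t-t_0)$ to $-\ln|B_i(e^t)|$. By Jensen's inequality and (7.4),

$$
\frac1T\int_0^Te^{-t}|B_i(e^t)|^2dt\ge\exp\Big(-\frac T2-\frac{\pi^2n}T\Big)=e^{-T}.
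$$

Averaging over $\kappa=e^t$, we find $\sup_\kappa\operatorname{dist}(e_\kappa,V)^2\ge c(d/T)e^{-T}$. Finally, $d/T\ge c$ and $T\le\pi\sqrt{2p}+C$. ∎

### 7.4. Proof of Lemma 3.2

We use the classical Müntz–Szász distance formula, a consequence of Cauchy's determinant (see [21, Section 4.2]). For distinct $\gamma_j>0$ and $\operatorname{Re}z>0$,

$$
\operatorname{dist}_{L^2(0,\infty)}\big(e_z,\operatorname{span}\{e_{\gamma_j}\}\big)=\frac1{\sqrt{2\operatorname{Re}z}}\prod_j\Big|\frac{z-\gamma_j}{z+\gamma_j}\Big|. \tag{7.5}
$$

*Step 1: an infinite product.* Let $\zeta_j=e^{-\pi\sqrt{2j}}$. We claim the following version of Ganelius' estimate:

$$
\prod_{j\ge1}\Big|\frac{\zeta-\zeta_j}{\zeta+\zeta_j}\Big|\le C|\zeta|^{1/2-|\theta|/\pi},\qquad\theta=\arg\zeta,\quad|\theta|\le\pi/6. \tag{7.6}
$$

Write $|\zeta|=e^{-v}$. The product is at most $1$, so we may assume $v\ge2$. By symmetry and the monotonicity of $G_\theta$, we may also assume $\theta\ge1/v$, at the cost of a factor $e^{1/\pi}$.

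The negative logarithm of the product is $\sum_{j\ge1}\Psi(j)$, where $\Psi(y)=G_\theta(\pi\sqrt{2y}-v)$. The midpoint rule and the substitution $w=\pi\sqrt{2y}$ give

$$
\Big|\sum_{j\ge1}\Psi(j)-\int_{1/2}^\infty\Psi\Big|\le\frac18\int_{1/2}^\infty|\Psi''|\le C\int_\pi^\infty\frac{(|G_\theta'|+|G_\theta''|)(w-v)}w\,dw .
$$

Since $G_\theta'(t)=-\operatorname{Re}\big(1/\sinh(t+\mathrm i\theta)\big)$, we have

$$
|G_\theta'(t)|+|G_\theta''(t)|\le\frac{2\cosh t}{\sinh^2t+\sin^2\theta}.
$$

This majorant has integral $2\pi/\sin\theta$ over $\mathbb R$, and at most $4/\sinh1$ over $|t|\ge1$. Splitting at $w=v/2$ therefore bounds the quadrature error by $C+C/(v\sin\theta)\le C'$.

By evenness and (7.4),

$$
\int_{1/2}^\infty\Psi=\frac1{\pi^2}\int_\pi^\infty wG_\theta(w-v)\,dw\ge\frac1{\pi^2}\int_{\mathbb R}wG_\theta(w-v)\,dw-\frac\pi2=v\Big(\frac12-\frac\theta\pi\Big)-\frac\pi2 .
$$

This proves (7.6).

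*Step 2: complex rates.* Let $\Lambda\ge8$, $|z-\kappa|\le\kappa/2$ and $\theta=\arg z$, so that $|\theta|\le\pi/6$. Put $\zeta=ze^{-2L}/\kappa_n$. Then $z/\kappa_j=\zeta/\zeta_j$ for $j\le n$, and $|\zeta|\ge2e^{-2L}=2\zeta_n$. Moreover,

$$
\sum_{j>n}\zeta_j\le\int_n^\infty e^{-\pi\sqrt{2y}}dy=\pi^{-2}(2L+1)e^{-2L}.
$$

Removing the factors $j>n$ from (7.6) thus costs at most

$$
\prod_{j>n}\frac{1+\zeta_j/|\zeta|}{1-\zeta_j/|\zeta|}\le\exp\Big(\frac3{|\zeta|}\sum_{j>n}\zeta_j\Big)\le\exp(CL^2/\kappa).
$$

For the integer rates $j\le\Lambda L\le\kappa$,

$$
\Big|\frac{z-j}{z+j}\Big|^2=1-\frac{4j\operatorname{Re}z}{|z+j|^2}\le1-\frac{8j}{25\kappa},
$$

so their factors contribute at most $\exp(-c\Lambda^2L^2/\kappa)$. For $\Lambda\ge\Lambda_0$ this absorbs the preceding loss.

Finally, $|\zeta|^{-|\theta|/\pi}\le e^{L|\theta|}$ and $(|\zeta|/\operatorname{Re}z)^{1/2}\le C\kappa_n^{-1/2}e^{-L}\le C\delta_n$. Formula (7.5) now yields

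$$
\operatorname{dist}(e_z,E_{n,\Lambda})\le C\delta_n\,e^{L|\theta|}\exp(-c_0\Lambda^2L^2/\kappa). \tag{7.7}
$$

Taking $z=\kappa$ proves the case $k=0$.

*Step 3: derivatives.* Let $\Pi$ be the orthogonal projection onto $E_{n,\Lambda}$. The map $z\mapsto(I-\Pi)e_z$ is holomorphic, and its $k$-th derivative at $\kappa$ is $(-1)^k(I-\Pi)(s^ke_\kappa)$.

For $1\le k\le4L$, apply Cauchy's estimate on the circle $|z-\kappa|=k\kappa/(8L)$. There $|\theta|\le k/(4L)$. By (7.7), the bound for $k=0$ is multiplied by at most

$$
k!\Big(\frac{8L}{k\kappa}\Big)^ke^{k/4}\le\Big(\frac{11L}\kappa\Big)^k .
$$

This proves the lemma. ∎
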